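# Learning from Teachers with Unknown Areas of Expertise, without Features or Ground Truth

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online labeling with $K$ teachers, each reliable only on an unknown region of the instance space. Inside its region, a teacher is right whenever an independent coin with success probability $(1+\gamma)/2$ succeeds. All other answers are chosen by an adaptive adversary, who also picks the instances and the true labels. Every instance lies in the regions of at least a $\beta$ fraction of the teachers. Fix $\gamma$ and $1/2<\beta<1/(1+\gamma)$, a range in which the majority vote can be wrong on every round. We prove that, with enough teachers, the number of mistakes in $T$ rounds can be bounded independently of $T$ if and only if the class of regions has finite VC dimension $d$. With $2^{O(d)}\log T$ teachers, a learner that sees neither the instances nor any true label makes $O(d)$ mistakes with high probability, in time $\mathrm{poly}(K)\,T^{O(d)}$. This mistake bound is optimal for every class, and some classes require exponentially many teachers. A selective version, which runs in time $\mathrm{poly}(K,T)$, buys only $O(\log T)$ labels per round on average, whatever $d$ is, and makes $2^{O(d)}\log^2T$ mistakes. The upper bounds extend to real-valued skills with finite covering numbers.

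**Keywords:** online learning, crowdsourcing, mistake bounds, VC dimension, label-efficient

## 1. Introduction

Nobody is an expert on everything. Dekel, Gentile and Sridharan (2012) turned this observation into an online learning problem. An adaptive adversary presents instances, and the learner buys binary labels from teachers with different, unknown areas of expertise. The teachers do not report their confidence, and no true label is ever revealed.

Their solution rests on two choices. Each teacher follows a linear noise model on the whole instance space, including the part it knows nothing about. Also, the truth is defined as the opinion of the most confident teachers, a definition they describe as ad hoc. A teacher who is sure of a wrong answer is part of their motivation, but their model has no independent truth for such a teacher to contradict. We ask when the actual truth can be recovered if nothing is assumed about teachers outside their areas of expertise.

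Consider a company whose raters judge search results. On a medical query, 60% of the raters have some relevant knowledge, and each of them is right 70% of the time. The others share a misconception. Only 42% of the answers are then correct. On a legal query the same happens, with a different 60%. Hiring more raters makes the majority vote more reliably wrong. Dismissing the bad raters is not an option, since every rater may be bad somewhere.

In our *region model*, each teacher has a region from a class $\mathcal R$ of VC dimension $d$. The teacher is an *expert* on the instances in its region, where its accuracy is at least $(1+\gamma)/2$, and it is adversarial elsewhere. Each instance has at least $\beta K$ experts. The true labels are arbitrary, so there is no classifier to learn. The learner can only learn how to read its teachers.

If $\beta\le1/2$ the problem is unsolvable, and if $\beta>1/(1+\gamma)$ the majority vote solves it. For fixed $\beta$ and $\gamma$ between these limits, we prove the following guarantees. Each holds with probability $1-O(1/T)$, for a pool of $K=2^{O(d)}\log T$ teachers.

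| Learner | Average labels per round | Mistakes | Time |
|---|---|---|---|
| Full poll, first version | $K$ | $2^{O(d)}$ | $\mathrm{poly}(K,T)$ |
| Full poll, second version | $K$ | $O(d)$ | $\mathrm{poly}(K)\,T^{O(d)}$ |
| Selective | $O(\log T)$ | $2^{O(d)}\log^2T$ | $\mathrm{poly}(K,T)$ |

None of these learners looks at the instances or knows more about $\mathcal R$ than a bound on $d$. Conversely, $\Omega(\min\{d,T\})$ mistakes are unavoidable for every class, and $2^{\Omega(d)}$ teachers are needed for some classes. Both lower bounds hold even if the learner knows $\mathcal R$, sees the instances, and is told the truth after each round.

It may be surprising that the VC dimension governs this problem. Online mistake bounds are normally governed by the Littlestone dimension (Littlestone, 1988), which is infinite already for thresholds on a line. Our learner avoids this obstacle because it never predicts whether a teacher will be an expert. It infers this afterwards, from the answers of the other teachers. The main technical result, Theorem 2, makes this inference for any class of real-valued skills with finite covering numbers.

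Section 2 treats learners that poll all teachers, Section 3 treats the selective learner, and Section 4 proves the lower bounds.

### 1.1 Related Work in the Multiple Teacher Setting

One way to organize earlier work is by what it assumes about a teacher who lacks expertise. In the model of Dawid and Skene (1979), a teacher's error rates do not depend on the instance. Shah and Lee (2018) allow finitely many types of tasks and workers, and a worker guesses at random on tasks of other types. Sekhari et al. (2023) extend the framework of Dekel et al. (2012) to general function classes. They still model each teacher on the whole space and compete with an aggregate of the teachers. They also need the instances and an online regression oracle.

A second line of work allows adversarial teachers, but relies on a fixed set of teachers who are good on all tasks. Kleindessner and Awasthi (2018) tolerate nearly one half of colluding adversaries in the Dawid–Skene model, and Ma and Olshevsky (2020) treat sparse task assignments. These are the closest results to ours. They correspond to the class $\mathcal R=\{\emptyset,\mathcal X\}$, and the threshold of one half already appears there. Steinhardt et al. (2016) and Awasthi et al. (2017) also assume a fixed reliable set, and use trusted labels when that set is a minority. Zhang and Chaudhuri (2015) ask whether labelers with expertise on different regions can be combined consistently.

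A third line estimates a matrix of probabilities from one bit per entry, without features (Chatterjee, 2015; Gao et al., 2015). These are batch results for independent entries, and they control the average error. We must answer online, allow adaptive and malicious entries, and bound the number of failed rounds independently of $T$. We know of no earlier mistake bound of this kind for teachers who are adversarial outside instance-dependent regions.

### 1.2 Related Techniques

The inner loop of Algorithm 1 is the boosting argument behind weak regularity and multicalibration (Frieze and Kannan, 1999; Hébert-Johnson et al., 2018), applied across teachers within one round. Choosing forecasts so that no bettor profits is defensive forecasting (Vovk et al., 2005). Indexing strategies by short lists of rounds follows Ben-David et al. (2009). Lemma 12 is a fractional relative of the spanning trees with low crossing number of Chazelle and Welzl (1989). Algorithm 2 combines it with Winnow-type updates (Littlestone, 1988) and random audits (Helmbold and Panizza, 1997).

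## 2. The Full Poll Case

In this section the learner queries either all teachers or none on each round. We first turn the answers into a forecast of the teachers' skills, and then turn the forecast into a label.

### 2.1 Preliminaries and Notation

Let $\mathcal X$ be a set and $\mathcal F$ a class of functions from $\mathcal X$ to $[-1,1]$. Teacher $j\in[K]$ has a fixed, unknown *skill* $f_j\in\mathcal F$. Round $t=1,\dots,T$ proceeds as follows.

1. The adversary, who knows the skills and all earlier rounds, picks $x_t\in\mathcal X$ and the truth $y_t\in\{-1,+1\}$. We call $a_t=(f_1(x_t),\dots,f_K(x_t))$ the *skill profile*.
2. Coins $W_{j,t}\in\{-1,+1\}$ with means $a_{j,t}$ are drawn, independently given everything so far.
3. The adversary sees the coins and fixes answers $Y_t\in\{-1,+1\}^K$, subject to $y_tY_{j,t}\ge W_{j,t}$ for all $j$.
4. The learner reads entries of $Y_t$, at unit cost each, and outputs $\hat y_t$.

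The learner sees neither $x_t$ nor $y_t$. A *mistake* is a round with $\hat y_t\ne y_t$.

**Remark 1** *A teacher whose coin is $+1$ tells the truth, and any other teacher says what the adversary wishes. Skill $-1$ therefore places no restriction on a teacher. The answers are fixed before the learner decides whom to ask. Unlike in Dekel et al. (2012), the prediction follows the queries, as it must when the truth is arbitrary.*

Let $\mathcal N(\alpha)$ be the uniform $L_1$ covering number of $\mathcal F$. This is the least $N$ such that, for every finite sequence $x_1,\dots,x_k$, there are $N$ vectors $g\in[-1,1]^k$ with each $f\in\mathcal F$ satisfying $\sum_i|f(x_i)-g_i|\le\alpha k$ for one of them.

In the region model, the skill associated with $R\in\mathcal R$ equals $\gamma\in(0,1)$ on $R$ and $-1$ elsewhere. Haussler (1995) showed that a class of sets of VC dimension $d$ has an $\alpha$-cover of size at most $e(d+1)(2e/\alpha)^d$ in $L_1(P)$, for every distribution $P$. Two skills differ by at most 2 at any point, so in the region model
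$$\mathcal N(\alpha)\le e(d+1)(4e/\alpha)^d. \tag{1}$$

For $v,w\in\mathbb R^K$ we use the normalized inner product $\langle v,w\rangle=\frac1K\sum_jv_jw_j$ and its norm $\|\cdot\|$. Products of vectors and the positive part $(\cdot)_+$ are coordinatewise. Logarithms are natural.

On a polled round the learner computes a *forecast* $p_t\in[-1,1]^K$. Ideally $p_t=y_ta_t$. However, the adversary can make a teacher look better than it is, so we only penalize underestimation. The *shortfall* of the forecast is
$$\ell_t=\|(a_t-y_tp_t)_+\|^2 .$$
Given $\varepsilon\in(0,1)$, a polled round is *bad* if $\ell_t>\varepsilon$.

### 2.2 Algorithm

The algorithm takes $\varepsilon$ and an integer $N\ge\mathcal N(\varepsilon/48)$. Let $G$ be the set of multiples of $1/\lceil48/\varepsilon\rceil$ in $[-1,1]$. A *claim* is a pair $c=(\sigma,\theta)\in C=\{-1,+1\}\times G$, read as "the truth is $\sigma$ and the skill is $\theta$". Note that $|C|\le200/\varepsilon$. Against a forecast $p$, a claim places a stake on each teacher and receives a payoff, given by the vectors
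$$s(c,p)=\sigma\,(\theta\mathbf 1-\sigma p)_+\in[-2,2]^K,\qquad z_t(c,p)=s(c,p)\,(Y_t-p)\in[-4,4]^K .$$

The algorithm keeps a finite *dictionary* $D_t\subset\mathbb R^K$, computed from earlier polled rounds. It adjusts $p$ until no claim has a large payoff under any weighting of the teachers from the dictionary.

> **Algorithm 1: Skill Forecaster**
>
> **input** tolerance $\eta$, norm bound $B$, a rule for building $D_t$
>
> **for** each polled round $t$:
>
> 1. Query all of $Y_t$ and set $p=0$.
> 2. **While** some $w\in D_t$ and $c\in C$ satisfy $\langle w,z_t(c,p)\rangle>\eta$, add $\frac{\eta}{4B}\,w\,s(c,p)$ to $p$ and clip each coordinate to $[-1,1]$.
> 3. Output $p_t=p$, and store $z_t(c)=z_t(c,p_t)$ for all $c\in C$.

When the loop stops,
$$\langle w,z_t(c)\rangle\le\eta\qquad\text{for all }w\in D_t,\ c\in C. \tag{2}$$

**First version.** The dictionary consists of all payoff vectors stored so far. We set $B=16$ and $\eta=\varepsilon^2/(32N)$.

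**Second version.** Set
$$L=96N/\varepsilon,\qquad k=\lceil256\,\varepsilon^{-1}\log L\rceil,\qquad B=2L,\qquad\eta=16/k .$$
A *script* is a list $b=((t_1,c_1),\dots,(t_i,c_i))$ of polled rounds $t_1<\dots<t_i$ and claims, with $i\le k$. Each script has a *wealth* vector $w^b$, which holds one account per teacher. The empty script has wealth $\mathbf 1$. An account is frozen once it reaches $L$, and the active part of the wealth is $\bar w^b_j=w^b_j\,\mathbb 1\{w^b_j<L\}$. If $b'$ is $b$ followed by $(t,c)$, then
$$w^{b'}=w^b+\tfrac1{16}\,\bar w^b\,z_t(c). \tag{3}$$
The dictionary $D_t$ consists of the vectors $\bar w^b$, for all scripts of length less than $k$ that use only rounds before $t$.

### 2.3 Analysis

The idea is as follows. On a bad round, a bettor who knew the truth and the skills would profit from the teachers on average. Over any set of bad rounds, $N$ sequences of claims suffice to imitate this bettor on all teachers. Condition (2) prevents so few sequences from making that profit for long. Since (2) holds for all sequences, the learner need not know which rounds were bad.

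**Theorem 2** *There is a universal constant $c_0$ such that the following holds. Let $\varepsilon,\delta\in(0,1)$ and $N\ge\mathcal N(\varepsilon/48)$, and let the polled rounds be chosen online by any rule.*

*(i) If $K\ge c_0N^2\varepsilon^{-5}\log\frac{2T}{\varepsilon\delta}$, then with probability at least $1-\delta$ the first version has at most $M_1=512N/\varepsilon^2$ bad rounds. It runs in time $\mathrm{poly}(K,T)$.*

*(ii) If $K\ge c_0N\varepsilon^{-5}\log^3\frac{2N}{\varepsilon}\,\log\frac{2T}{\varepsilon\delta}$, then with probability at least $1-\delta$ the second version has at most $M_2=256\,\varepsilon^{-1}\log(96N/\varepsilon)$ bad rounds. It runs in time $\mathrm{poly}(K)\,(2T/\varepsilon)^{O(M_2)}$.*

From now on, $M$ denotes $M_1$ or $M_2$, according to the version used. We prove the theorem in five lemmas. Lemma 3 shows that the forecast has a short description. Lemma 4, the only probabilistic step, deduces that the informed bettor profits on bad rounds. Lemma 5 replaces this bettor by $N$ sequences of claims, and Lemmas 6 and 7 count the bad rounds.

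**Lemma 3** *On every polled round the loop stops after at most $J=4B/\eta^2$ updates. The forecast $p_t$ belongs to a set $P_t$ that is determined by earlier rounds, with $|P_t|\le(1+|D_t||C|)^J$. In the second version, every wealth vector is positive and satisfies $\langle w^b,\mathbf 1\rangle\le2$.*

**Proof** Suppose that $\|w\|^2\le B$ for all $w\in D_t$. An update moves $p$ along a vector $v=w\,s(c,p)$ with $\|v\|^2\le4B$ and $\langle v,Y_t-p\rangle>\eta$. Clipping does not increase the distance to $Y_t$. Hence $\|Y_t-p\|^2$ drops by at least
$$2\cdot\frac{\eta}{4B}\cdot\eta-\Big(\frac{\eta}{4B}\Big)^2\cdot4B=\frac{\eta^2}{4B}.$$
It starts at 1, so there are at most $J$ updates. The output is determined by the list of pairs $(w,c)$ used, which gives the bound on $|P_t|$.

In the first version, the norm bound follows from $|z_{j,t}(c)|\le4$. In the second version we use induction on the rounds. Update (3) multiplies each account by at least $3/4$. By (2), it raises the mean wealth by at most $\eta/16=1/k$. Thus every script available at time $t$ has positive wealth of mean at most 2, and $\|\bar w^b\|^2\le L\langle w^b,\mathbf 1\rangle\le B$. ∎

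The payoff of the informed bettor is the vector
$$\zeta_t=\psi_t\cdot y_t(Y_t-p_t),\qquad\text{where }\psi_t=(a_t-y_tp_t)_+ .$$

**Lemma 4** *Under the conditions of Theorem 2, with probability at least $1-\delta$, every bad round satisfies $\langle\zeta_t,\mathbf 1\rangle\ge\ell_t/2$.*

**Proof** Condition on the earlier rounds and on $x_t,y_t$. Fix $p\in P_t$ such that $\psi=(a_t-y_tp)_+$ has $\|\psi\|^2>\varepsilon$. Since $\psi\ge0$ and $y_tY_t\ge W_t$,
$$\langle\psi,y_t(Y_t-p)\rangle\ge\langle\psi,W_t-a_t\rangle+\langle\psi,a_t-y_tp\rangle=\langle\psi,W_t-a_t\rangle+\|\psi\|^2 .$$
By Hoeffding's inequality, $\langle\psi,W_t-a_t\rangle<-\|\psi\|^2/2$ has probability at most $e^{-K\|\psi\|^2/8}\le e^{-K\varepsilon/8}$. A union bound over $p$ and $t$ proves the claim, provided that
$$K\varepsilon/8\ge\log|P_t|+\log(T/\delta)\quad\text{for all }t .$$
In the first version, $J=2^{16}N^2/\varepsilon^4$ and $|D_t|\le T|C|$. In the second, $J=Lk^2/32$ and $1+|D_t||C|\le(1+T|C|)^k$. In both cases the assumption on $K$ suffices when $c_0$ is large enough. ∎

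These bounds on $J$ and $|D_t|$ also give the running times, since each update requires one scan of $D_t\times C$.

**Lemma 5** *For any polled rounds $t_1<\dots<t_n$, there are claims $c^\nu_i$, for $\nu\in[N]$ and $i\in[n]$, and a map $j\mapsto\nu(j)$, such that every teacher $j$ satisfies*
$$\sum_{i=1}^n\big|z_{j,t_i}(c_i^{\nu(j)})-\zeta_{j,t_i}\big|\le n\varepsilon/12 .$$

**Proof** Take an $(\varepsilon/48)$-cover of $\mathcal F$ on $x_{t_1},\dots,x_{t_n}$ and round it to $G$. We obtain $g^1,\dots,g^N\in G^n$ and a map $\nu(\cdot)$ with $\sum_i|a_{j,t_i}-g_i^{\nu(j)}|\le n\varepsilon/24$. Let $c_i^\nu=(y_{t_i},g_i^\nu)$. The positive part is 1-Lipschitz and $|Y_{j,t}-p_{j,t}|\le2$, so the $i$-th summand is at most $2|a_{j,t_i}-g_i^{\nu(j)}|$. ∎

This cover is chosen after the game has ended, which is why the adaptivity of the adversary costs nothing.

**Lemma 6** *On the event of Lemma 4, the first version has at most $M_1$ bad rounds.*

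**Proof** Apply Lemma 5 to all $n$ bad rounds, and let $v^\nu=\sum_iz_{t_i}(c_i^\nu)$. By Lemmas 4 and 5,
$$\frac1K\sum_jv_j^{\nu(j)}\ge\frac{n\varepsilon}2-\frac{n\varepsilon}{12}\ge\frac{n\varepsilon}4 .$$
For $i<i'$, the vector $z_{t_i}(c_i^\nu)$ belongs to $D_{t_{i'}}$. So (2) bounds each cross term in $\|v^\nu\|^2$ by $\eta$, and $\|v^\nu\|^2\le16n+n^2\eta$. By the Cauchy–Schwarz inequality,
$$\frac{n^2\varepsilon^2}{16}\le\frac1K\sum_j\big(v_j^{\nu(j)}\big)^2\le\sum_\nu\|v^\nu\|^2\le16Nn+\frac{n^2\varepsilon^2}{32}.$$
Hence $n\le512N/\varepsilon^2$. ∎

**Lemma 7** *On the event of Lemma 4, the second version has at most $M_2$ bad rounds.*

**Proof** Suppose there are $k=\lceil M_2\rceil$ bad rounds $t_1<\dots<t_k$, and apply Lemma 5 to them. Let $b^\nu$ be the script $((t_i,c_i^\nu))_{i\le k}$. Put $h(z)=z-z^2/16$ and
$$H_j=\sum_{i=1}^kh\big(z_{j,t_i}(c_i^{\nu(j)})\big).$$
On $[-4,4]$, the function $h$ is $(3/2)$-Lipschitz and at most 3.

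We first bound the average of $H_j$ from below. Since $\zeta_{j,t}^2\le4\psi_{j,t}^2$, each bad round has
$$\frac1K\sum_jh(\zeta_{j,t})\ge\frac{\ell_t}2-\frac{\ell_t}4>\frac\varepsilon4 .$$
Lemma 5 then gives
$$\frac1K\sum_jH_j>\frac{k\varepsilon}4-\frac32\cdot\frac{k\varepsilon}{12}=\frac{k\varepsilon}8. \tag{4}$$

For the upper bound, call teacher $j$ *rich* if its final account under the script $b^{\nu(j)}$ is at least $L$. Each of the $N$ scripts has mean wealth at most 2. By Markov's inequality, at most a $2N/L=\varepsilon/48$ fraction of the teachers are rich. For these teachers we use $H_j\le3k$.

The account of any other teacher was never frozen. It equals $\prod_i\big(1+z_{j,t_i}(c_i^{\nu(j)})/16\big)$ and is less than $L$. As $\log(1+u)\ge u-u^2$ for $u\ge-1/2$, we get $H_j\le16\log L$. Altogether,
$$\frac1K\sum_jH_j\le16\log L+\frac{k\varepsilon}{16}.$$
Together with (4) this gives $k<M_2$, a contradiction. So there are at most $k-1\le M_2$ bad rounds. ∎

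This completes the proof of Theorem 2.

### 2.4 From Forecasts to Labels

Without feedback, some assumption must distinguish the truth from its opposite. A *promise* is a known nonempty set $\mathcal A\subseteq[-1,1]^K$ of skill profiles. Its *separation* is
$$\Gamma=\inf_{a,a'\in\mathcal A}\|(a+a')_+\|^2 .$$

**Theorem 8** *Let $\mathcal A$ have separation $\Gamma>0$. Run Algorithm 1 on every round with $\varepsilon=\Gamma/5$, where $N$ and $K$ satisfy the conditions of Theorem 2. Let $\hat y_t$ be the sign $\sigma$ that minimizes $\inf_{a\in\mathcal A}\|(a-\sigma p_t)_+\|$. With probability at least $1-\delta$, there are at most $M$ mistakes among the rounds with $a_t\in\mathcal A$.*

*In particular, consider the region model with VC dimension $d\ge1$, fixed $\gamma$, and fixed $\beta>1/2$. If $K\ge2^{c_1d}\log(2T/\delta)$, where $c_1$ depends only on $\beta$ and $\gamma$, then with the same probability the second version makes $O(d)$ mistakes on the rounds that have at least $\beta K$ experts. The first version makes $2^{O(d)}$.*

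**Proof** Suppose $a_t\in\mathcal A$ and round $t$ is not bad. The objective at $\sigma=y_t$ is at most $\sqrt\varepsilon$. For every $a\in\mathcal A$,
$$(a_t+a)_+\le(a_t-y_tp_t)_++(a+y_tp_t)_+ .$$
So the objective at $\sigma=-y_t$ is at least $\sqrt\Gamma-\sqrt\varepsilon>\sqrt\varepsilon$, and the prediction is correct.

For the region model, let $\mathcal A$ consist of the vectors in $\{\gamma,-1\}^K$ with at least $\beta K$ entries equal to $\gamma$. Any two of them share at least $(2\beta-1)K$ experts, so $\Gamma\ge4(2\beta-1)\gamma^2$. The bounds follow from (1). The infimum is computed by sorting, since it is attained by placing $\gamma$ on the $\lceil\beta K\rceil$ largest coordinates of $\sigma p_t$. ∎

Some separation is necessary. Suppose $a,a'\in\mathcal A$ satisfy $a+a'\le0$, and $\mathcal F$ contains the constant functions. Independent answers with means $a_j$ can then arise both from truth $+1$ with skills $a$ and from truth $-1$ with skills $a'$. Every learner makes at least $T/2$ expected mistakes in one of these two cases.

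### 2.5 Linear Teachers

Algorithm 1 does not use $y_t$, so Theorem 2 can be applied twice to the same run. Suppose that, as in Dekel et al. (2012), teacher $j$ answers with mean $u_j^\top x_t$, where $u_j$ and $x_t$ lie in the Euclidean unit ball of $\mathbb R^n$. Suppose also that the teachers answer independently. This fits our model with truth $+1$ and skills $u_j^\top x$, and also with truth $-1$ and skills $-u_j^\top x$. Here $\mathcal N(\alpha)\le(3/\alpha)^n$. Adding the two shortfalls shows that, with $K$ as in Theorem 2 and probability at least $1-2\delta$,
$$\frac1K\sum_j(p_{j,t}-u_j^\top x_t)^2\le2\varepsilon$$
on all but $2M$ polled rounds. The hidden confidences of that model can thus be estimated without seeing the instances.

If the instances are visible and the experts share a linear model, most rounds need no labels at all.

**Corollary 9** *Let $u$ and the visible instances lie in the unit ball of $\mathbb R^n$, and let the regions have VC dimension $d\ge1$. Suppose that every round has at least $(1+\rho)K/2$ experts, where $\rho>0$. The experts answer independently with mean $\Delta_t=u^\top x_t$, and the other answers are arbitrary. Let $\xi\in(0,1]$ and $\varepsilon=\rho\xi^2/(32n\log(1+T))$, and let $K$ satisfy Theorem 2(ii) with $N$ given by (1).*

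*There is a learner that polls on $\tilde O(dn^2/(\rho\xi^4))$ rounds. With probability at least $1-2\delta$, it predicts $\mathrm{sgn}(\Delta_t)$ on every other round with $|\Delta_t|>\xi$.*

Here $\tilde O$ hides logarithmic factors. For fixed $d,n,\rho,\xi,\delta$ and the smallest allowed $K$, the total number of labels is polylogarithmic in $T$.

**Proof** On a polled round, let $\hat\Delta_t$ be a median of $p_t$. Apply Theorem 2 twice, with skills $\pm u^\top x$ inside a region and $-1$ outside. Bound (1) holds for both classes. On all but $2M_2$ polled rounds, the sum of $(p_{j,t}-\Delta_t)^2$ over the experts is at most $2\varepsilon K$. At least $\rho K/2$ experts have $|p_{j,t}-\Delta_t|\ge|\hat\Delta_t-\Delta_t|$, so on these rounds $(\hat\Delta_t-\Delta_t)^2\le4\varepsilon/\rho$. Over $P$ polls, the total squared error is therefore $E\le8M_2+4\varepsilon P/\rho$.

Let $V=I+\sum x_sx_s^\top$ and $\hat u=V^{-1}\sum\hat\Delta_sx_s$, with sums over past polls. Predict $\mathrm{sgn}(\hat u^\top x_t)$, and poll if $x_t^\top V^{-1}x_t>\tau$, where $\tau=\xi^2/(4+32M_2)$. Each poll multiplies $\det V$ by at least $1+\tau$, and $\det V\le(1+T)^n$. Hence $P\le2n\log(1+T)/\tau$. On an unpolled round,
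$$(\hat u^\top x_t-\Delta_t)^2\le\tau(1+\sqrt E)^2\le2\tau(1+8M_2)+8\tau\varepsilon P/\rho\le\xi^2 .\qquad\blacksquare$$

## 3. The Selective Case

We return to arbitrary truths and invisible instances. The pool of teachers must be large, but we now show that a typical round needs only a few of them.

We consider promises given by a voting rule. Let $\phi:[-1,1]\to[-1,1]$ be odd, nondecreasing and $\Lambda$-Lipschitz, with $\Lambda\ge1$, and let $\rho\in(0,1]$. We assume that
$$\frac1K\sum_j\phi(a_{j,t})\ge\rho\qquad\text{on every round }t. \tag{5}$$
The region model satisfies (5) with $\rho=2\beta-1$, $\Lambda=1/\gamma$, and $\phi(a)$ equal to $a/\gamma$ clipped to $[-1,1]$. A function such as $\phi(a)=a^3$ instead lets a confident minority overrule a mildly misled majority, in the spirit of Dekel et al. (2012).

Throughout this section $\varepsilon=\rho^2/(2\Lambda^2)$. On a polled round that is not bad,
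$$\frac{y_t}K\sum_j\phi(p_{j,t})\ge\rho-\Lambda\langle\psi_t,\mathbf 1\rangle\ge\rho-\Lambda\sqrt\varepsilon>0. \tag{6}$$

### 3.1 Algorithm

Let $r=\lceil16/\varepsilon\rceil$ and $m=\lceil32\rho^{-2}\log(T/\delta)\rceil$. A *committee* is a tuple $S=(j_1,\dots,j_r)\in[K]^r$, and its vote is
$$v_t(S)=\phi\Big(\frac1r\sum_{i=1}^rY_{j_i,t}\Big).$$
A committee of teachers with similar skills behaves like one teacher who has been asked $r$ times independently. The learner uses occasional audits to find a good distribution over committees.

> **Algorithm 2: Committee Sampler**
>
> **input** audit rate $q\in(0,1]$
>
> **initialize** $\mu$ to the uniform distribution on $[K]^r$
>
> **for** $t=1,\dots,T$:
>
> 1. Draw $m$ independent committees from $\mu$, query their members, and predict the sign of the sum of their votes.
> 2. With probability $q$, **audit** the round:
>    - Run Algorithm 1 on it, and set $\tilde y_t=\mathrm{sgn}\sum_j\phi(p_{j,t})\in\{-1,+1\}$.
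>    - If $\tilde y_t\,\mathbb E_{S\sim\mu}v_t(S)<\rho/4$, multiply each $\mu(S)$ by $\exp(\rho\,\tilde y_tv_t(S)/4)$ and normalize.

### 3.2 Analysis

**Theorem 10** *Assume (5), and let $N$ and $K$ satisfy the conditions of Theorem 2 for the version of Algorithm 1 used. The expected number of labels that Algorithm 2 buys per round is at most*
$$mr+qK=O\Big(\frac{\Lambda^2}{\rho^4}\log\frac{2T}\delta\Big)+qK .$$
*With probability at least $1-4\delta$, its number of mistakes is*
$$O\Big(\frac1q\Big(\frac M\rho+\frac{\Lambda^2\log K}{\rho^4}+\log\frac1\delta\Big)\Big).$$

**Remark 11** *With $q=1/K$, the label cost depends on neither $K$ nor the class. The last row of the table in Section 1 uses this choice, with $\delta=1/T$, the first version of Algorithm 1, and the smallest allowed $K$. Maintaining $\mu$ takes time $K^{O(r)}$, and $r$ depends only on $\rho$ and $\Lambda$.*

The key fact is that a single distribution over committees works for all instances at once.

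**Lemma 12** *There is a distribution $\mu^\star$ on $[K]^r$, determined by the skills, such that under $\mu^\star$:*

*(a) each $j_i$ is uniform on $[K]$;*

*(b) $\Pr(j_i=j_{i'})\le N/K$ for $i\ne i'$;*

*(c) $\mathbb E|f_{j_i}(x)-f_{j_1}(x)|\le\varepsilon/24$ for every $i$ and every $x\in\mathcal X$.*

**Proof** For a partition $\pi$ of $[K]$ into at most $N$ cells, define $\mu_\pi$ by choosing a cell with probability proportional to its size and then drawing $r$ independent uniform members of it. Every mixture of these distributions is exchangeable and satisfies (a) and (b).

Let $\kappa(\pi,x)=\mathbb E_{\mu_\pi}|f_{j_1}(x)-f_{j_2}(x)|$. Given a finite sequence of instances, partition the teachers by their nearest element in an $(\varepsilon/48)$-cover. By the triangle inequality, the average of $\kappa(\pi,x)$ over the sequence is then at most $\varepsilon/24$. Sequences may contain repetitions, so by continuity every vector in the closed convex hull of $\{\kappa(\cdot,x):x\in\mathcal X\}$ has a coordinate that is at most $\varepsilon/24$.

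There are finitely many partitions, so this hull is compact. The minimax theorem gives a mixture of partitions with $\mathbb E_\pi\kappa(\pi,x)\le\varepsilon/24$ for all $x$, which is (c). ∎

**Lemma 13** *With probability at least $1-\delta$, every round satisfies $y_t\,\mathbb E_{\mu^\star}v_t(S)\ge\rho/2$.*

**Proof** Taking $c_0$ large enough, we have $K\ge16N/\varepsilon$ and $K\ge25\varepsilon^{-1}\log(T/\delta)$. Condition on the past and on $x_t,y_t$. Since $\phi$ is odd and nondecreasing,
$$y_t\,\mathbb E_{\mu^\star}v_t(S)\ge\Phi(W_t),\qquad\text{where }\Phi(W)=\mathbb E_{\mu^\star}\,\phi\Big(\frac1r\sum_iW_{j_i}\Big).$$
By (b), the second moment of $\frac1r\sum_i(W_{j_i,t}-a_{j_i,t})$, taken over both $S$ and $W_t$, is at most $1/r+N/K\le\varepsilon/8$. Combining this with (a), (c) and (5),
$$\mathbb E\,\Phi(W_t)\ge\rho-\Lambda\sqrt{\varepsilon/8}-\Lambda\varepsilon/24\ge\rho-\rho/4-\rho/48\ge0.7\rho .$$
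By (a), changing one coin changes $\Phi$ by at most $2\Lambda/K$. McDiarmid's inequality bounds the probability of $\Phi(W_t)<\rho/2$ by $e^{-K\rho^2/(50\Lambda^2)}=e^{-K\varepsilon/25}\le\delta/T$. A union bound over $t$ finishes the proof. ∎

**Proof of Theorem 10** The label bound is immediate. Assume the events of Theorem 2 and Lemma 13. By (6), at most $M$ audits have $\tilde y_t\ne y_t$.

Consider the divergence $\mathrm{KL}(\mu^\star\|\mu)$, which is nonnegative and starts at no more than $r\log K$. An update changes it by
$$\log\mathbb E_\mu e^{\rho\tilde y_tv_t(S)/4}-\frac\rho4\,\tilde y_t\,\mathbb E_{\mu^\star}v_t(S).$$
This is always at most $\rho/2$. If $\tilde y_t=y_t$, then Hoeffding's lemma, the update condition and Lemma 13 bound it by
$$\rho^2/16+\rho^2/32-\rho^2/8=-\rho^2/32 .$$
So the number of updates with $\tilde y_t=y_t$ is at most $U=32\rho^{-2}r\log K+16M/\rho$.

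Call round $t$ *weak* if $y_t\,\mathbb E_\mu v_t(S)<\rho/4$ for the distribution held at its start. An audited weak round either has $\tilde y_t\ne y_t$ or causes an update with $\tilde y_t=y_t$. Thus at most $M+U$ weak rounds are audited.

Whether a round is weak is settled before its audit coin is tossed. The audit coins of successive weak rounds are therefore independent, with mean $q$. By a Chernoff bound, except with probability $\delta$, there are at most $(2M+2U+8\log(1/\delta))/q$ weak rounds.

On a round that is not weak, Hoeffding's inequality bounds the probability of a mistake by $e^{-m\rho^2/32}\le\delta/T$. So, except with probability $\delta$, all mistakes occur on weak rounds. ∎

## 4. Lower Bounds

We now work in the region model, with a class of VC dimension $d\ge1$. An *environment* consists of the teachers' regions and an adversary, with at least $\beta K$ experts on every round. Let $\beta^\star=1/(1+\gamma)$.

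The two outer regimes are simple. If $\beta>\beta^\star$, the mean skill is at least $(1+\gamma)\beta-1>0$. By Hoeffding's inequality, the majority vote then makes no mistakes with probability at least $1-\delta$, once $K\ge2\log(T/\delta)/((1+\gamma)\beta-1)^2$.

If $\beta\le1/2$ and $K$ is even, repeat an instance that lies in some regions and not in others. Let half of the teachers answer with mean $\gamma$ and the other half with mean $-\gamma$. Either half could be the experts, so $T/2$ expected mistakes are unavoidable.

**Theorem 14** *Let $1/2<\beta<\beta^\star$ and $K\ge(\beta^\star-\beta)^{-2}$. Allow the learner to know $\mathcal R$, to see $x_t$ and all answers, and to receive $y_t$ after each round.*

*(i) For every class of VC dimension $d\le\infty$, every learner makes at least $\min\{d,T\}/4$ expected mistakes in some environment.*

*(ii) For every finite $d$, let $n=\lfloor2^d/(d+1)\rfloor$. There is a class of VC dimension at most $d$, with $\mathcal N(\alpha)\le3n/\alpha$ for $\alpha\le1$, such that if $K\le n$ then every learner makes at least $T/4$ expected mistakes in some environment.*

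Part (i) and Theorem 8 give the characterization by VC dimension. Part (ii) shows that, for fixed $\varepsilon$, the dependence of $K$ on $N$ in Theorem 2(ii) is optimal up to logarithmic factors.

**Proof** Draw the truths independently and uniformly. Draw independent vectors $e_t\in\{0,1\}^K$ from the product Bernoulli$(\beta^\star)$ distribution, conditioned on having at least $\beta K$ ones. We will make teacher $j$ an expert on round $t$ exactly when $e_{j,t}=1$, and let $Y_{j,t}=y_tW_{j,t}$.

Without the conditioning, each answer would be correct independently with probability $\beta^\star(1+\gamma)/2=1/2$, so $Y_t$ would be independent of $y_t$. The conditioning changes the law of $(y_t,Y_t)$ by at most $e^{-2K(\beta^\star-\beta)^2}\le1/4$ in total variation. Hence the learner errs on round $t$ with probability at least $1/4$, provided that $x_t$ is a function of $e_1,\dots,e_{t-1}$. It remains to realize the vectors $e_t$ by regions. Averaging then yields a fixed environment.

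For (i), present the points of a shattered set of size $\min\{d,T\}$, one per round. Give teacher $j$ a region with pattern $(e_{j,t})_t$ on this set. Repeat the last instance on any remaining rounds.

For (ii), let $\mathcal R$ consist of the sets $\{x\in[0,1]^n:x(i)\le\tau\}$, for $i\in[n]$ and $\tau\in[0,1]$. The sets with a given $i$ form a chain. So $\mathcal R$ induces at most $n(d+1)+1<2^{d+1}$ patterns on $d+1$ points, and its VC dimension is at most $d$. Grouping the sets in each chain by their empirical measure, in intervals of length $\alpha/2$, gives $\mathcal N(\alpha)\le n(2/\alpha+1)$.

Give teacher $j\le K$ the region $\{x:x(j)\le\tau_j\}$, and set
$$\tau_j=\sum_{s\le T}e_{j,s}2^{-s},\qquad x_t(j)=2^{-t}+\sum_{s<t}e_{j,s}2^{-s}.$$
The unused coordinates of $x_t$ are zero. Then $x_t(j)\le\tau_j$ exactly when $e_{j,t}=1$, as required. ∎

The last theorem concerns the label budget. Its first part shows that the rate $\gamma^{-2}\log T$ in Theorem 10 is needed even to get down to $\sqrt T$ mistakes. Its second part shows that, for learners that do not see the instances, a small budget can force a number of mistakes exponential in $d$.

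**Theorem 15** *Suppose a learner buys at most $\bar nT$ labels in expectation in every environment, where $\bar n\ge1$.*

*(i) If $\gamma\le1/2$, it makes at least $\frac T4e^{-3\gamma^2\bar n}$ expected mistakes in some environment.*

*(ii) Let $\gamma=1/5$, $\beta=3/5$, $d\ge8$, $K\ge2^d$, and $T\ge H=\lfloor2^{d/2}/(32\bar n)\rfloor$. There is a class of VC dimension at most $d$ for which every such learner that does not see the instances makes at least $H/4$ expected mistakes in some environment.*

**Proof** (i) Let all teachers be experts with answers $y_tW_{j,t}$, and let the truths be independent and uniform. Let $n_t$ be the expected number of labels bought on round $t$. One label contributes $\gamma\log\frac{1+\gamma}{1-\gamma}\le3\gamma^2$ to the divergence between the learner's views under $y_t=+1$ and $y_t=-1$. By the chain rule, this divergence is at most $3\gamma^2n_t$ in at least one of its two directions.

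The Bretagnolle–Huber inequality states that $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ for every event $E$. So round $t$ is a mistake with probability at least $\frac14e^{-3\gamma^2n_t}$. Sum over $t$ and apply Jensen's inequality.

(ii) Assume $H\ge1$ and put $n=2^d$. The class consists of the $n$ sets $\{x\in\{0,1\}^n:x(i)=1\}$. Give each teacher an independent uniform region.

In the *quiet* environment, $x_t=\mathbf 1$, $y_t=+1$ and $Y_t=W_t$. The answers are independent with mean $1/5$, and they do not depend on the regions. Some window of $H$ consecutive rounds receives at most $2\bar nH$ queries in expectation. With probability at least $7/8$ it receives at most $16\bar nH\le\sqrt n/2$ queries. In that case, two distinct teachers queried in the window share a region with probability at most $1/8$.

The *hostile* environment differs only in this window. There the coordinates of each $x_t$ are independent Bernoulli$(2/3)$, the truth is $-1$, and $Y_t=-W_t$. The fraction of experts has mean $2/3$ and variance at most $\frac29(\frac1K+\frac1n)$. By Chebyshev's inequality, it falls below $3/5$ somewhere in the window with probability at most $100H/n\le1/4$. Any such round is replaced by a quiet round.

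Before this replacement, teachers with distinct regions give independent answers with mean $-\frac23\cdot\frac15+\frac13=\frac15$, exactly as in the quiet environment. Revealing answers as they are queried, we can couple the two runs so that they agree through the window with probability at least $1-\frac18-\frac18-\frac14=\frac12$. When they agree, each round of the window is a mistake in one of them. So one of the two runs has at least $H/4$ expected mistakes. ∎

## 5. Conclusions and Open Questions

We showed that a hidden, arbitrary truth can be recovered from teachers who are adversarial outside unknown regions of expertise. When the experts are a majority but are too noisy to win the vote, the VC dimension of the regions determines whether this is possible. It also determines the optimal number of mistakes and the worst-case size of the pool. The number of labels per instance need not depend on it.

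Several questions remain. First, we do not know whether $O(d)$ mistakes can be achieved in time $\mathrm{poly}(K,T)$. Second, our optimality statements are for fixed $\beta$ and $\gamma$. The powers of $1/\varepsilon$ and the constants in Theorem 2 are large, and they would have to be reduced before the algorithms could be practical. Third, we used the independence of the teachers' coins, and it would be useful to know how much dependence can be tolerated.
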